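\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Cell-by-Cell Proof of Convergence\\ for Belief-Driven Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of mobile sensors looking for a stationary target needs a guarantee
that its belief will settle on the right location. Ziavras, Zhang, Sundaram
and Brinton recently gave one, using martingales compensated by Chernoff
coefficients. This paper gives a simpler proof of their convergence theorem.
We split the posterior odds into one nonnegative martingale per cell. Sensing
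a cell multiplies its martingale by a factor bounded away from one, so if this
happens infinitely often, the only possible limit is zero. No divergence or
moment estimate is needed. We then obtain their exponential rejection rate,
with the same constants, by comparing each look with the weakest admissible
one. Neither proof uses independence between cells. Their confirmation and
search-time bounds are rederived for completeness.
\end{abstract}

\section{INTRODUCTION}

In search-and-rescue and exploration, robots must locate a target from reports
that contain both false alarms and missed detections. A standard approach is
to keep a Bayesian belief over a grid and let it steer the team. The reports
then determine which reports are collected next, and any guarantee must allow
for this feedback. Ziavras et al.~\cite{zzsb} proved that the belief
concentrates on the target for every non-anticipating planner that meets a
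revisiting condition (their Theorem~V.4), and they quantified the speed (their
Theorem~V.5). We reprove both results in full.

\noindent\textbf{Key Challenges.} Two obstacles stand in the way of a direct
argument.

\textit{1. Looks can be rare and can cancel.} A cell may be sensed infinitely
often but at arbitrarily sparse times, so averages over time do not detect
convergence. Also, if the target and an empty cell are sensed together with
equal accuracy and return the same report, the odds between them do not move.

\textit{2. Looks vary in quality.} The planner controls the detection
probability, and the standing assumptions let it approach one. The
log-likelihood increments then have neither a fixed law nor a uniform bound.

\noindent\textbf{Main Contributions.} We handle both obstacles one cell at a
time.
\begin{itemize}
\item \textbf{Convergence from Jumps:} Nothing cancels in the likelihood
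product of a single cell, which jumps at every sensed look. With the
martingale convergence theorem, this observation proves the main result
(Lemma~\ref{lem:cell} and Theorem~\ref{thm:conv}).
\item \textbf{Rate from One Comparison:} Up to a random constant, that product
is at most the one obtained by scoring the same reports at the threshold
detection probability. The logarithm of the latter has bounded steps, and the
Kullback--Leibler (KL) constants appear as its drift
(Lemma~\ref{lem:weak} and Theorem~\ref{thm:rate}).
\end{itemize}

\section{RELATED WORKS}

The closest work is~\cite{zzsb}. Its proof raises the odds to a power
$\lambda\in(0,1)$ and divides by the accumulated Chernoff coefficients to
obtain a martingale. H\"older's inequality and two monotonicity estimates
control these coefficients. The choice $\lambda=1/2$ gives convergence, while
the rate also needs convexity of a cumulant generating function and a limit
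$\lambda\downarrow0$. Tsiligkaridis~\cite{tsil} uses similar martingales for
decentralized sensing. Our proofs of convergence and of the rate use none of
these steps.

Another line of work applies a strong law directly to the log-likelihood
ratio. Nitinawarat et al.~\cite{nav} do so in controlled sensing, with
finitely many controls and finite second moments. Selvaratnam et
al.~\cite{selv} prove consistency of localization from binary reports, with
bounded likelihood ratios and information growing at least like $t^\gamma$ for
some $\gamma>1/2$. Our convergence proof needs no strong law, boundedness or
growth condition. Our rate proof ends in this classical way, once the
comparison has made the increments bounded.

The ideas we combine are established ones. Cellwise likelihood ratios are
standard in search~\cite{cast}. That a convergent likelihood ratio must come
to rest where updates no longer move it is a basic principle of social
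learning, used notably by Smith and S{\o}rensen~\cite{ss}. Comparing two
products by showing that their quotient is a supermartingale comes from
log-optimal investment~\cite{ac}, and is known in testing as the numeraire
property~\cite{lrr}. The threshold detector plays the part of a least
favorable pair in the spirit of Huber~\cite{huber}. Our contribution is to
show that, applied to each cell separately, these ideas replace the Chernoff
analysis in the two theorems.

\section{PROBLEM FORMULATION}

We use the model of~\cite{zzsb}. The results concern arbitrary planners, so we
omit the motion law.

\subsection{Search Space and Sensing Model}
A finite grid $X_h$ has $c$ cells, and one of them, $p$, contains the target.
At time $t=0,1,\dots$ the team is in configuration $x(t)$ and receives a
report $y_t(r)\in\{0,1\}$ from each cell $r$ of a set $L_t\subseteq X_h$. Let
$P_{fa}$ be the false-alarm probability, $P_d(r,x)$ the detection probability,
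and $\delta\in(0,1)$ a threshold on the miss probability. Abbreviate
\[
a=P_{fa},\qquad b=1-\delta,\qquad \pi_t(r)=P_d(r,x(t)).
\]
The cells \emph{sensed} at time $t$ form the set $S_t=\{r:\pi_t(r)\ge b\}$.
The set $L_t$ contains $S_t$ and may be larger.

\subsection{Measurement and Belief Update}
Starting from a prior $\phi(\cdot,0)$, the belief is the probability vector
with
\begin{equation}\label{eq:phi}
\phi(r,t+1)\propto\phi(r,t)\,\ell_t(r).
\end{equation}
Here $\ell_t(r)=1$ for $r\notin L_t$, and for $r\in L_t$,
\begin{equation}\label{eq:ell}
\ell_t(r)=\begin{cases}
\pi_t(r)/a, & y_t(r)=1,\\
(1-\pi_t(r))/(1-a), & y_t(r)=0.
\end{cases}
\end{equation}

\section{ANALYSIS}

\subsection{Assumptions and Tools}

\paragraph{Model} Write $\F_t$ for the information available just before the
reports of step $t$, including the planner's random choices. Let $N_t(r)$ be
the number of times $s<t$ with $r\in S_s$.

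\begin{assumption}\label{as:std}
\leavevmode
\begin{itemize}
\item[(A1)] $0<a\le P_d(r,x)<1$ for all $r,x$. Conditionally on $\F_t$, a cell
$r\in L_t$ reports $1$ with probability $\pi_t(p)$ if $r=p$ and with
probability $a$ otherwise, and different cells report independently.
\item[(A2)] $x(t)$ and $L_t$ are $\F_t$-measurable, and the team keeps the
single belief~\eqref{eq:phi}.
\item[(A3)] Every cell has positive prior mass, and $a<b$.
\end{itemize}
\end{assumption}

\begin{assumption}[Aggregated Global Identifiability \cite{zzsb}]\label{as:agi}
For some $T<\infty$ and $\epsilon_{th}>0$, the following holds almost surely
(a.s.). Whenever $q\ne p$ and $\phi(q,t)\ge\epsilon_{th}$, at least one of
$p,q$ is sensed during $[t,t+T]$.
\end{assumption}

Its \emph{strong form} asks that, for each $q\ne p$, at least one of $p,q$ be
sensed infinitely often. We assume (A1)--(A3) throughout, and these revisiting
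conditions only where stated.

\paragraph{Constants} Let
$D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. The rate constants are
$\kappa_0=D(a\|b)$ and $\kappa_1=D(b\|a)$.

\paragraph{Standard facts} The convergence theorem uses only (F1). The rate
also uses (F2), and the false-confirmation bound uses (F3).
\begin{itemize}
\item[(F1)] A nonnegative supermartingale converges a.s.\ to a finite limit
(Doob; see \cite[Ch.~11]{will}).
\item[(F2)] A martingale with $M_0=0$ and increments bounded by a constant $K$
has $M_t/t\to0$ a.s. We recall Rajchman's argument. Orthogonality of
increments gives $\E M_t^2\le K^2t$, so $\sum_k(M_{k^2}/k^2)^2$ has finite
mean and its terms tend to $0$ a.s. For $k^2\le t<(k+1)^2$ we have
$|M_t-M_{k^2}|\le2kK$.
\item[(F3)] A nonnegative supermartingale satisfies
$\PP(\exists t:V_t\ge u)\le\E V_0/u$ for all $u>0$ (Ville~\cite{ville}).
\end{itemize}

\subsection{Proof of Single-Target Convergence}

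Put $z_t(r)=\ell_t(r)$ for $r\ne p$ and $z_t(p)=1/\ell_t(p)$, and let
$W_t(r)=\prod_{s<t}z_s(r)$. By~\eqref{eq:phi}, the odds of $q\ne p$ against
the target factor as
\begin{equation}\label{eq:odds}
R_t(q):=\frac{\phi(q,t)}{\phi(p,t)}=R_0(q)\,W_t(q)\,W_t(p).
\end{equation}
The belief is the normalization of the vector with entry $1$ at $p$ and
entries $R_t(q)$ elsewhere. In particular, $\phi(q,t)\le R_t(q)$.

\begin{lemma}[Cell martingales]\label{lem:cell}
Almost surely, each $W_t(r)$ has a finite limit, and this limit is $0$ if $r$
is sensed infinitely often.
\end{lemma}
\begin{proof}
We have $\E[z_t(r)|\F_t]=1$. This is trivial for $r\notin L_t$. Otherwise,
with $\pi=\pi_t(r)$, the mean is
\[
a\,\frac{\pi}{a}+(1-a)\frac{1-\pi}{1-a}
\quad\text{or}\quad
\pi\,\frac{a}{\pi}+(1-\pi)\frac{1-a}{1-\pi},
\]
according as $r\ne p$ or $r=p$. Thus $W_t(r)$ is a nonnegative martingale, and
it converges by (F1). On a path where the limit is positive,
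$z_t(r)=W_{t+1}(r)/W_t(r)\to1$, so $\ell_t(r)\to1$. But each time $r$ is
sensed,
\[
\ell_t(r)\ge\frac ba>1\quad\text{or}\quad \ell_t(r)\le\frac{1-b}{1-a}<1 .
\]
On such a path, $r$ is therefore sensed finitely often.
\end{proof}

The next lemma is needed only for the rate.

\begin{lemma}[Comparison with the weakest look]\label{lem:weak}
Fix a cell $r$, and let $\kappa=\kappa_1$ if $r=p$ and $\kappa=\kappa_0$
otherwise. Almost surely, $\log W_t(r)\le-\kappa N_t(r)+o(t)$.
\end{lemma}
\begin{proof}
Write $z_t=z_t(r)$ and $\pi=\pi_t(r)$. If $r\in S_t$, let $\bar z_t$ be $z_t$
recomputed from the same report with $b$ in place of $\pi$
in~\eqref{eq:ell}. Otherwise let $\bar z_t=1$. We claim that
\begin{equation}\label{eq:two}
\E[z_t/\bar z_t|\F_t]\le1,\qquad
\E[\log\bar z_t|\F_t]\le-\kappa\,\mathbf 1\{r\in S_t\}.
\end{equation}
For $r\notin S_t$ this follows from $\E[z_t|\F_t]=1$. Let $r\in S_t$, so that
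$\pi\ge b>a$. If $r\ne p$, the first mean is
\[
a\,\frac\pi b+(1-a)\frac{1-\pi}{1-b}=1-\frac{(\pi-b)(b-a)}{b(1-b)}\le1,
\]
and the second is $-\kappa_0$ by definition. If $r=p$, the first mean is
$\pi\frac b\pi+(1-\pi)\frac{1-b}{1-\pi}=1$. The second is
$\pi\log\frac ab+(1-\pi)\log\frac{1-a}{1-b}$, which decreases in $\pi$ and
equals $-\kappa_1$ at $\pi=b$. This proves~\eqref{eq:two}.

By the first inequality and (F1), $\prod_{s<t}(z_s/\bar z_s)$ is bounded by an
a.s.\ finite random constant $C$. By the second,
\[
\log W_t(r)\le\log C+\sum_{s<t}\log\bar z_s\le\log C-\kappa N_t(r)+M_t,
\]
where $M_t=\sum_{s<t}(\log\bar z_s-\E[\log\bar z_s|\F_s])$. Since $\bar z_s$
takes at most three fixed positive values, (F2) gives $M_t=o(t)$.
\end{proof}

\begin{theorem}[False confirmations; {\cite[Thm.~V.3]{zzsb}}]\label{thm:safe}
(i) The limit $\phi_\infty=\lim_t\phi(\cdot,t)$ exists a.s.
(ii) For $0<\eta<1$, the probability that some cell other than $p$ ever has
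belief at least $1-\eta$ is at most
\begin{equation}\label{eq:false}
\frac{\eta}{1-\eta}\cdot\frac{1-\phi(p,0)}{\phi(p,0)}.
\end{equation}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:cell}, all the odds~\eqref{eq:odds} have finite limits.
(ii) We argue as in~\cite{zzsb}. The factors $z_t(q)$ and $z_t(p)$ are
conditionally independent with mean one, so $R_t(q)$ is a martingale. It is at
least $(1-\eta)/\eta$ whenever $\phi(q,t)\ge1-\eta$. Apply (F3) to each $q$
and use $\sum_{q\ne p}R_0(q)=(1-\phi(p,0))/\phi(p,0)$.
\end{proof}

\begin{theorem}[Convergence; {\cite[Thm.~V.4]{zzsb}}]\label{thm:conv}
(i) $\phi_\infty(p)=1$ a.s.\ on the event that the strong form holds, and in
particular on the event that $p$ is sensed infinitely often.
(ii) Under Assumption~\ref{as:agi}, a.s.\ $\phi_\infty(q)\le\epsilon_{th}$ for
all $q\ne p$, and so $\phi_\infty(p)\ge1-(c-1)\epsilon_{th}$.
\end{theorem}
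\begin{proof}
By Lemma~\ref{lem:cell} and~\eqref{eq:odds}, a.s.\ for every $q\ne p$,
\begin{equation}\label{eq:key}
p\text{ or }q\text{ is sensed infinitely often}
\ \Longrightarrow\ \phi_\infty(q)=0.
\end{equation}
This gives (i). If $\phi_\infty(q)>\epsilon_{th}$, Assumption~\ref{as:agi}
applies to $q$ at all large times. Then $p$ or $q$ is sensed infinitely often,
contradicting~\eqref{eq:key}. This gives (ii).
\end{proof}

\begin{theorem}[Exponential rejection; {\cite[Thm.~V.5]{zzsb}}]\label{thm:rate}
Almost surely, each $q\ne p$ satisfies
\[
\liminf_{t\to\infty}\frac{-\log\phi(q,t)}{t}\ge
\liminf_{t\to\infty}\frac{\kappa_0N_t(q)+\kappa_1N_t(p)}{t}.
\]
If every $T$ consecutive steps include a sensed look at $p$ or $q$, the right
side is at least $\min(\kappa_0,\kappa_1)/T$.
\end{theorem}
\begin{proof}
Applying Lemma~\ref{lem:weak} to both products in~\eqref{eq:odds} gives
\[
\log\phi(q,t)\le\log R_t(q)\le-\kappa_0N_t(q)-\kappa_1N_t(p)+o(t).
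\]
Under the window condition, $N_t(q)+N_t(p)\ge\lfloor t/T\rfloor$.
\end{proof}

\subsection{Finite-Time Bounds}

The remaining guarantees of~\cite{zzsb} are stated in terms of the
Bhattacharyya distance
$\beta=-\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)$. For these we condense the
square-root argument of that paper and claim no new idea. Let $\tau_\eta$ be
the first time some cell has belief at least $1-\eta$, and let $\hat p$ be a
cell of largest belief at that time, with ties broken by a fixed rule.

\begin{corollary}[Time and error of confirmation; {\cite[Cor.~V.5.1]{zzsb}}]
\label{cor:time}
(i) For $q\ne p$, $t,m\ge0$ and $u>0$,
\begin{multline*}
\PP(\phi(q,t)\ge u)\le\sqrt{R_0(q)/u}\;e^{-\beta m}\\
+\PP(N_t(q)+N_t(p)<m).
\end{multline*}
(ii) Suppose that during any $T$ consecutive steps the team senses $p$ or
senses all other cells. Put $\Gamma_0=\sum_{q\ne p}\sqrt{R_0(q)}$ and
$k_0=\lceil\beta^{-1}\log^+(\Gamma_0/\sqrt\eta)\rceil$. Then
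\[
\E\tau_\eta\le T\big(k_0+(1-e^{-\beta})^{-1}\big),
\]
and $\PP(\hat p\ne p)$ is at most~\eqref{eq:false}.

\noindent(iii) If $p$ is drawn from the prior, and is revealed to the planner
only through the reports, then $\PP(\tau_\eta<\infty,\hat p\ne p)\le\eta$.
\end{corollary}
\begin{proof}
For $r\in L_t$ and $\pi=\pi_t(r)$, whether or not $r=p$,
\begin{align*}
\E[\sqrt{z_t(r)}\,|\F_t]&=\sqrt{a\pi}+\sqrt{(1-a)(1-\pi)}\\
&=\cos(\arcsin\sqrt\pi-\arcsin\sqrt a).
\end{align*}
This is at most $1$, and at most $e^{-\beta}<1$ when $\pi\ge b$. By
conditional independence, $V_t=\sqrt{R_t(q)}\,e^{\beta(N_t(q)+N_t(p))}$ is a
supermartingale, so $\E V_t\le\sqrt{R_0(q)}$.

(i) If $\phi(q,t)\ge u$ and $N_t(q)+N_t(p)\ge m$, then
$V_t\ge\sqrt u\,e^{\beta m}$. Apply Markov's inequality.

(ii) The window condition gives
$\E\sqrt{R_t(q)}\le\sqrt{R_0(q)}\,e^{-\beta\lfloor t/T\rfloor}$. If
$\tau_\eta>t$, then $\eta<\sum_{q\ne p}R_t(q)$, and hence
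$\sqrt\eta<\sum_{q\ne p}\sqrt{R_t(q)}$. Markov's inequality yields
\[
\PP(\tau_\eta>t)\le\frac{\Gamma_0}{\sqrt\eta}\,e^{-\beta\lfloor t/T\rfloor}
\le e^{-\beta(\lfloor t/T\rfloor-k_0)}.
\]
Sum over $t\ge0$, bounding the first $Tk_0$ probabilities by $1$. The error
bound is Theorem~\ref{thm:safe}(ii).

(iii) By Bayes' rule, $\phi(\cdot,t)$ is now the law of $p$ given $\F_t$. Thus
$\PP(\tau_\eta=t,\hat p\ne p)\le\eta\,\PP(\tau_\eta=t)$. Sum over $t$.
\end{proof}

\begin{remark}[Scope and limitations]
\emph{Correlated cells.} Each lemma involves the reports of one cell only.
Theorems~\ref{thm:safe}(i), \ref{thm:conv} and~\ref{thm:rate} therefore hold
for the update~\eqref{eq:phi} under any dependence between simultaneous
reports, provided each has the conditional law in (A1). Our proofs of
Theorem~\ref{thm:safe}(ii) and Corollary~\ref{cor:time} do use independence.
\emph{Planner.} As in~\cite{zzsb}, the revisiting conditions are hypotheses,
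and we do not prove that a particular motion law meets them.
\end{remark}

\section{CONCLUSION}

The convergence theorem of Ziavras et al.\ follows from two properties of each
cell's likelihood product: it is a nonnegative martingale, and it jumps
whenever the cell is sensed. Their KL rate follows from one comparison with
the threshold detector and the strong law for bounded increments. Both
arguments give the full original statements and allow the reports of different
cells to be correlated.

\end{document}
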